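\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}

\title{A Note on the Inapproximability of Monotone Supermodular Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, using one exponential function changed at a single set, of Li's theorem that polynomially many queries yield no bounded approximation for minimizing or maximizing the ratio of two supermodular functions that are monotone in the same direction.
\end{abstract}

Let $E$ be a set of $n$ elements. A function $u:2^{E}\to(0,\infty)$ is called \emph{supermodular} when $u(S)+u(T)\le u(S\cup T)+u(S\cap T)$ for all $S,T\subseteq E$. An instance of the ratio problem is a pair $(f,g)$ of monotone supermodular functions, and the task is to find a set that minimizes, or maximizes, $f/g$. An algorithm learns about the instance through queries, where a query at $S$ reveals $f(S)$ and $g(S)$.

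Li~\cite{li}, who attributes the problem to Bai et al.~\cite{bai}, proved that it has no bounded approximation in polynomial time. That proof uses two constructions. For non-increasing functions it appeals to the probabilistic indistinguishability arguments of~\cite{sf,ghim,bai}, and for non-decreasing functions it uses piecewise-defined functions whose supermodularity is left to the reader to check. The proof below needs one construction and no concentration estimate, and a single inequality gives both monotonicity and supermodularity. It establishes Li's theorem in the following quantitative form.

\begin{theorem}
Consider minimizing, or maximizing, the ratio of two supermodular functions, either in the case where both are non-increasing or in the case where both are non-decreasing. For every $M>1$ and every algorithm, possibly randomized, that makes at most $q$ queries, there is an instance on which the output is worse than the optimum by a factor of $M$ with probability at least $1-(q+1)/2^{n}$. In particular, no polynomial time algorithm has a bounded approximation ratio.
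\end{theorem}

\begin{proof}
Swapping the two functions exchanges maximization and minimization. Replacing each argument $S$ by $E\setminus S$ preserves supermodularity and reverses monotonicity. So it is enough to treat minimization with non-decreasing functions. For $R\subseteq E$, let
\begin{align*}
f(S)=(2M)^{|S|},
\qquad
g_{R}(S)=
\begin{cases}
M\cdot f(S) & S=R,\\
f(S) & S\neq R.
\end{cases}
\end{align*}

Every function $u$ with $f\le u\le Mf$ satisfies
\begin{align}\label{eq:double}
u(S)\le Mf(S)\le \tfrac12 f(T)\le \tfrac12 u(T)
\qquad\text{whenever } S\subsetneq T,
\end{align}
so it is non-decreasing. It is also supermodular. If one of $S,T$ contains the other, the defining inequality is an equality. Otherwise both are proper subsets of $S\cup T$, and \eqref{eq:double} already gives $u(S)+u(T)\le u(S\cup T)$. Thus $(f,f)$ and all the pairs $(f,g_{R})$ are valid instances.

Run the algorithm on $(f,f)$, and let $\mathcal{Q}$ consist of the sets it queries and the set it returns. Since $\sum_{R\subseteq E}\Pr[R\in\mathcal{Q}]=\mathbb{E}|\mathcal{Q}|\le q+1$, we can fix an $R$ with $\Pr[R\in\mathcal{Q}]\le (q+1)/2^{n}$. Whenever $R\notin\mathcal{Q}$, the run on $(f,g_{R})$ with the same random choices receives the same answers, so it returns the same set, which is not $R$. The ratio $f/g_{R}$ equals $1$ at that set, while its minimum, attained at $R$, is $1/M$. The last assertion follows because $M$ is arbitrary and $(q+1)/2^{n}\to0$ when $q$ is polynomial in $n$.
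\end{proof}

The conclusion is not sensitive to the usual choices of model. Guarantees in expectation are also excluded: with $p=(q+1)/2^{n}$, the expected value of the output is at least $(1-p)M$ times the minimum, or at most $p+1/M$ times the maximum. For integer $M$, all answers are integers with $O(n\log M)$ bits, so the running time may also depend polynomially on their length. If non-decreasing functions are required to vanish at $\emptyset$ and the ratio is optimized over nonempty sets, reset the values at $\emptyset$ to $0$. The inequality $u(S)\le u(T)/2$ still holds for $S\subsetneq T$, and the proof applies with $R$ ranging over the $2^{n}-1$ nonempty sets.

The proof relies on no outside result, but its ingredients have precedents. Changing a function at one hidden set is a standard device, used in Li's non-decreasing construction~\cite{li} and by Chen and Waggoner~\cite{cw} for supermodular maximization under a cardinality constraint. The idea that a strictly increasing function on a finite lattice becomes supermodular after a sufficiently steep rescaling appears in the work of Chambers and Echenique~\cite{ce}. Iyer and Bilmes~\cite{ib}, building on Narasimhan and Bilmes~\cite{nb}, prove hardness for a \emph{difference} of submodular functions by adding a large strictly submodular function to both of its terms. The common factor $(2M)^{|S|}$ plays that role for a ratio.

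\begin{thebibliography}{9}

\bibitem{bai}
W.~Bai, R.~Iyer, K.~Wei, and J.~Bilmes.
Algorithms for optimizing the ratio of submodular functions.
In \emph{ICML}, pages 2751--2759, 2016.

\bibitem{ce}
C.~P. Chambers and F.~Echenique.
Supermodularity and preferences.
\emph{Journal of Economic Theory}, 144:1004--1014, 2009.

\bibitem{cw}
Y.~Chen and B.~Waggoner.
Informational substitutes.
arXiv:1703.08636, 2017.

\bibitem{ghim}
M.~X. Goemans, N.~J.~A. Harvey, S.~Iwata, and V.~Mirrokni.
Approximating submodular functions everywhere.
In \emph{SODA}, pages 535--544, 2009.

\bibitem{ib}
R.~Iyer and J.~Bilmes.
Algorithms for approximate minimization of the difference between submodular functions, with applications.
In \emph{UAI}, 2012. Full version: arXiv:1207.0560.

\bibitem{li}
W.~Li.
A note on optimizing the ratio of monotone supermodular functions.
arXiv:2012.09725, 2020.

\bibitem{nb}
M.~Narasimhan and J.~Bilmes.
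A submodular-supermodular procedure with applications to discriminative structure learning.
In \emph{UAI}, 2005. arXiv:1207.1404.

\bibitem{sf}
Z.~Svitkina and L.~Fleischer.
Submodular approximation: sampling-based algorithms and lower bounds.
In \emph{FOCS}, 2008.

\end{thebibliography}
\end{document}
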